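# Supervised Classification of Diffusion Paths with Distinct Volatilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A process $X=(X_t)_{t\in[0,1]}$ follows one of two unknown diffusions, according to its label $Y\in\{0,1\}$. The existing nonparametric theory gives both diffusions the same volatility. We study the case where the volatilities differ. Bayes risk is then zero, and we show that the cost of learning is governed by the probability that a new path intersects none of the $n$ paths of the sample. For time-dependent coefficients on the line, the minimax risk is $n^{-\frac14\ln\ln n+O(1)}$. For homogeneous diffusions in $\mathbb R^d$, its logarithm is of order $-n$, $-n/\ln n$ and $-n^{2/3}$ when $d=1,2,3$. One rule, with no tuning parameter, attains these four rates. When $d\ge4$, no rule improves on a constant guess in the worst case. If a gap $\delta$ separates two $\mathscr C^k$ volatilities, the required sample size is of order $\ln(1/\delta)$ for $d=4$ and $\delta^{-(d-4)/k}$ for $d\ge5$.

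*Index Terms* — Supervised Classification, Volatility, Minimax Rate, Intersections of Brownian Paths.

## 1 Introduction

In supervised classification, one observes a covariate $X$ in a space $\mathscr H$ and has to guess its label $Y\in\{0,1\}$. A rule $g:\mathscr H\to\{0,1\}$ is judged by
$$L(g)=\mathbb P\big(g(X)\ne Y\big),$$
which is minimized by the Bayes rule $g^\star$. An empirical rule $g_n$ is computed from independent copies $(X^1,Y_1),\dots,(X^n,Y_n)$ of $(X,Y)$, and one asks how fast $\mathbb EL(g_n)$ can approach $L(g^\star)$ (see Devroye et al, 1996).

Cadre (2013) raised this question for diffusion paths. He computed $g^\star$ from the Girsanov formula and obtained the rate $n^{-k/(2k+1)}$ for homogeneous $\mathscr C^k$ coefficients. Since then, Gadat et al (2020) have treated the white noise model; Denis et al (2020, 2024) and Denis and Ella-Mintsa (2025) have considered several classes and discrete observations; Ella-Mintsa (2025, 2026) has studied minimax and fast rates; Zhao et al (2026) have used neural networks in higher dimension; and Meng and Reiß (2026) have obtained fast rates for Ornstein–Uhlenbeck paths. In all these works the classes share one volatility, and the rates are polynomial.

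Yet in the example that motivates Cadre's paper, the density of a bacterial population solves $\mathrm dX_t=H(X_t)\mathrm dt+\sqrt{\gamma X_t}\,\mathrm dB_t$, and $\gamma$ depends on the type of bacteria, as $H$ does. This suggests a question which does not seem to have been asked: *how fast can one learn to classify when the unknown volatility function depends on the label?*

The two laws are then mutually singular, so that $L(g^\star)=0$. Perfect classification of this kind is familiar for Gaussian processes (Delaigle and Hall, 2012; Berrendero et al, 2018; Torrecilla et al, 2020). Here it does not make learning trivial, because a path reveals its volatility only at the points that it visits.

We compare the volatility of the new path with that of a sample path at the points where the two intersect. We prove that this rule is rate-optimal in low dimension, and that every rule fails when there are no intersections. The minimax risks are as follows, where $p$ is the error of the best constant guess.

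| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| time-dependent coefficients | $n^{-\frac14\ln\ln n+O(1)}$ | $p$ | $p$ | $p$ |
| homogeneous coefficients | $e^{-\Theta(n)}$ | $e^{-\Theta(n/\ln n)}$ | $e^{-\Theta(n^{2/3})}$ | $p$ |

These rates do not depend on the smoothness of the coefficients. For homogeneous diffusions with $d\ge4$, we also find the sample size required under a gap between the volatilities. Finally, we determine when Cadre's rate survives if nothing is assumed about the set where the volatilities differ.

Several ideas are borrowed. The threshold $d=4$ is that of Dvoretzky et al (1950). The constant $1/4$ also occurs in the pursuit of one Brownian particle by $n$ others, where the exponent of the survival probability at large times is equivalent to $\frac14\ln n$ (Kesten, 1992; Krapivsky and Redner, 1996; Li and Shao, 2002). We need another regime, with a fixed horizon and uniformity over coefficients and initial laws, but we use Krapivsky and Redner's picture of a square-root front. The confinement strategy in the homogeneous lower bounds is in the spirit of Donsker and Varadhan (1975), and the upper bounds use the classical energy method (see Mörters and Peres, 2010).

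Section 2 presents the model and its Bayes rule. Section 3 defines the empirical rule and gives a general lower bound. The rates are stated in Section 4 and proved in Section 5. The Appendix deals with discrete observations.

## 2 Bayes rule for distinct volatilities

**Model –** Let $\mathscr H=C([0,1],\mathbb R^d)$. We treat two settings together.

- In the *time-dependent* setting, $E=[0,1]\times\mathbb R^d$ and $\xi_t(x)=(t,x_t)$.
- In the *homogeneous* setting, $E=\mathbb R^d$ and $\xi_t(x)=x_t$.

The *track* of a path $x$ is the compact set $\Gamma(x)=\{\xi_t(x):t\in[0,1]\}$.

Fix an integer $k\ge1$, a number $\Lambda\ge2$ and $p_0=\mathbb P(Y=0)\in]0,1[$, and let $p=\min(p_0,1-p_0)$. Let $\mathscr S$ be the set of $\mathscr C^k$ maps from $E$ to the symmetric $d\times d$ matrices with eigenvalues in $[1/\Lambda,\Lambda]$, whose partial derivatives of orders $1,\dots,k$ are bounded by $\Lambda$ in the operator norm $\|\cdot\|$. The model is
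$$(V):\qquad \mathrm dX_t=b_Y(\xi_t(X))\,\mathrm dt+\sigma_Y(\xi_t(X))\,\mathrm dB_t .$$
Here $Y$, $X_0$ and the Brownian motion $B$ are independent. The law $\nu$ of $X_0$ is an unknown probability on the closed unit ball, the drifts are unknown Borel functions bounded by $\Lambda$, and $\sigma_0,\sigma_1\in\mathscr S$ are unknown. Except in Theorem 4.5, we assume that
$$U=\{\sigma_0\ne\sigma_1\}\ \text{ has a Lebesgue-null complement in }E.\tag{2.1}$$

Throughout, $c$ and $C$ are positive constants that depend only on $d,k,\Lambda,p_0$ and may change from line to line.

Each equation in $(V)$ has a unique strong solution (Veretennikov, 1981). It is a strong Markov process, and its transition density $q$ over a time $u\le1$ satisfies
$$c\,u^{-d/2}e^{-C|y-x|^2/u}\le q(s,x;s+u,y)\le C\,u^{-d/2}e^{-c|y-x|^2/u}\tag{2.2}$$
(Aronson, 1968; Menozzi et al, 2021). Since the coefficients are bounded, the exponential martingale inequality gives, for any stopping time $T$, $u\le1$ and $a>0$,
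$$\mathbb P\Big(\sup_{s\le u}|X_{T+s}-X_T|\ge a\,\Big|\,\mathscr F_T\Big)\le Ce^{-ca^2/u}.\tag{2.3}$$
In the homogeneous setting, we extend $X$ to all $t\ge0$ when convenient.

**Bayes rule –** The quadratic variations of $X$ along the dyadic partitions converge almost surely to $\int_0^t\sigma_Y^2(\xi_s(X))\mathrm ds$ at every dyadic $t$. For $x\in\mathscr H$, suppose that this limit exists and extends to a $\mathscr C^1$ function with positive definite derivative. We then let $V_t(x)$ be the square root of that derivative. Otherwise we let $V_t(x)=I_d$. The map $V$ is Borel and does not depend on the model, and almost surely
$$V_t(X)=\sigma_Y(\xi_t(X))\quad\text{for all }t\in[0,1].$$
By (2.1) and (2.2), almost surely $\xi_t(X)\in U$ for almost every $t$. Therefore
$$g^\star(x)=\mathbf 1\{V_t(x)=\sigma_1(\xi_t(x))\text{ for all }t\}$$
satisfies $L(g^\star)=0$. The quantity of interest is thus
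$$R_n=\inf_{g_n}\sup\,\mathbb EL(g_n),$$
where the supremum is over all $(\nu,b_0,b_1,\sigma_0,\sigma_1)$ as above.

## 3 Empirical rule and lower bound

Two paths $x,x'$ *meet* if their tracks intersect. They *disagree* if there are $s,t$ with $\xi_s(x)=\xi_t(x')$ and $V_s(x)\ne V_t(x')$. We define $\hat g(x)$ in three steps.

1. If $x$ disagrees with some $X^j$, take the first such $j$ and return $1-Y_j$.
2. Otherwise, if $x$ meets some $X^j$, take the first such $j$ and return $Y_j$.
3. Otherwise, return $0$.

This rule does not use $k$, $\Lambda$ or $p_0$.

**Proposition 3.1.** *(i) In both settings,*
$$\mathbb EL(\hat g)\le\mathbb P\big(\Gamma(X)\cap\Gamma(X^j)\cap U=\emptyset\text{ for all }j\text{ such that }Y_j\ne Y\big).$$
*(ii) In the time-dependent setting with $d=1$,*
$$\mathbb EL(\hat g)\le\mathbb P\big(X\text{ meets none of }X^1,\dots,X^n\big).$$

The next theorem is a converse, valid for every $n$. Consider $n+1$ independent standard Brownian motions with initial law $\nu$. Let $\pi_n(\nu)$ be the probability that the first one meets none of the others.

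**Theorem 3.2.** *In both settings, $R_n\ge p\,\pi_n(\nu)$ for every $\nu$ on the unit ball. This remains true if the supremum defining $R_n$ is restricted to the initial law $\nu$, zero drifts, and volatilities $\sigma_i=s_iI_d$ with $s_i$ of class $\mathscr C^\infty$ and $s_0<s_1$ everywhere.*

Two independent Brownian motions with distinct starting points almost surely never occupy the same point at the same time if $d\ge2$. Their ranges are almost surely disjoint if $d\ge4$ (Dvoretzky et al, 1950). Taking $\nu$ uniform on the ball gives $\pi_n(\nu)=1$ in these cases. Since a constant rule has error $p$, we obtain:

**Corollary 3.3.** *In the time-dependent setting with $d\ge2$, and in the homogeneous setting with $d\ge4$, we have $R_n=p$ for every $n$.*

## 4 Rates for the minimax risk

**Diffusions on the line –** We start with real-valued paths and time-dependent coefficients, as in Cadre (2013).

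**Theorem 4.1.** *In the time-dependent setting with $d=1$, for $n$ large enough,*
$$n^{-\frac14\ln\ln n-C}\le R_n\le\sup\mathbb EL(\hat g)\le n^{-\frac14\ln\ln n+C}.$$

**Example 1.** Consider two local volatility models $\mathrm dS_t=S_t\big(b_Y(t,\ln S_t)\mathrm dt+\sigma_Y(t,\ln S_t)\mathrm dB_t\big)$, with coefficients as in Section 2 and $|\ln S_0|\le1$. After enlarging $\Lambda$, the process $\ln S$ follows model $(V)$, so Theorem 4.1 applies.

**Example 2.** In the setting of Theorem 4.1, suppose that $X_0$ is deterministic. All paths then meet at time $0$. By Proposition 3.1 (ii), a single labelled path gives $\mathbb EL(\hat g)=0$, even if $\sigma_0$ and $\sigma_1$ coincide at the starting point. The rate in Theorem 4.1 is therefore the price of a random initial value.

**Homogeneous diffusions –** Let $v_n=n$ if $d=1$, $v_n=n/\ln n$ if $d=2$, and $v_n=n^{2/3}$ if $d=3$.

**Theorem 4.2.** *In the homogeneous setting with $d\le3$, for $n$ large enough,*
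$$e^{-Cv_n}\le R_n\le\sup\mathbb EL(\hat g)\le e^{-cv_n}.$$

For $d\ge4$, Corollary 3.3 shows that a quantitative separation is needed. Let $R_n(\delta)$ be the minimax risk over the homogeneous models such that $\|\sigma_0-\sigma_1\|\ge\delta$ everywhere. Call two paths $x,x'$ *incompatible* if
$$\inf_{\sigma\in\mathscr S}\ \sup_{t\in[0,1]}\big(\|\sigma(x_t)-V_t(x)\|+\|\sigma(x'_t)-V_t(x')\|\big)>0 .$$
This condition is measurable, since the infimum may be taken over a countable subset of $\mathscr S$ that is dense for locally uniform convergence. Let $\tilde g$ be the rule $\hat g$ with incompatibility in place of disagreement. It does not depend on $\delta$.

**Theorem 4.3.** *Let $N(\delta)=\ln(1/\delta)$ if $d=4$, and $N(\delta)=\delta^{-(d-4)/k}$ if $d\ge5$. For all $\delta\le c$ and $n\ge1$,*
$$p\Big(1-\frac{Cn}{N(\delta)}\Big)\le R_n(\delta)\le C\sqrt{\frac{N(\delta)}n},$$
*and $\tilde g$ achieves the upper bound.*

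Thus the sample is useless when $n\ll N(\delta)$, and classification is almost perfect when $n\gg N(\delta)$. By comparison, of order $\delta^{-(d-2)/k}$ paths are needed to come within distance $\delta^{1/k}$ of a typical point. Classification becomes possible well before the sample has explored the space at that scale.

**Remark 4.4.** *Under a gap, continuous observation is not essential. Consider homogeneous models with $k=1$ and gap $\delta\le c$, and suppose that the paths are observed only at the times $l/m^2$, $0\le l\le m^2$. There is a rule, depending on $\delta$, for which the upper bounds of Theorems 4.2 and 4.3 hold with the additional term $C_a\,nm(m\delta^2)^{-a}$, for every $a\ge1$ (see the Appendix). The lower bound of Theorem 4.3 holds a fortiori.*

**Arbitrary volatilities –** We finally drop (2.1), so that the volatilities may coincide on part of $E$, or on all of it. The drifts now matter, and we assume that they are $\mathscr C^k$, with derivatives of orders $0,\dots,k$ bounded by $\Lambda$. Let $R'_n$ be the minimax value of $\mathbb EL(g_n)-L(g^\star)$ over this class.

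**Theorem 4.5.** *In the homogeneous setting with $d=1$, $R'_n\le Cn^{-k/(2k+1)}$. In every other case, $R'_n=p$ for every $n$.*

For bounded elliptic coefficients, the assumption of a common volatility can therefore be removed from Example 1 of Cadre (2013) with no loss in the rate. Removing it from his time-dependent model makes any uniform rate impossible. Degenerate volatilities, such as the square root in the population model, are not covered by our results.

## 5 Proofs

### 5.1 Proof of Proposition 3.1

Paths with the same label almost surely do not disagree, so step 1 never errs. Paths with different labels disagree as soon as they meet in $U$. This proves (i).

For (ii), let $X,X'$ be independent diffusions of the model, with any labels. It suffices to show that, almost surely, if they meet then they meet in $U$. Indeed, the path selected at step 2 then has label $Y$.

Let $\mathcal L$ be the local time at $0$ of $Z=X-X'$. As $\varepsilon\to0$, the measures $\varepsilon^{-1}\mathbf 1\{0\le Z_t<\varepsilon\}\mathrm d\langle Z\rangle_t$ almost surely converge weakly to $\mathrm d\mathcal L_t$ (Revuz and Yor, 1999, Chapter VI). Let $\eta>0$ and let $O\subset]\eta,1[\times\mathbb R$ be open. For $t>\eta$, the densities of $X_t$ and $X'_t$ are at most $C/\sqrt\eta$. Since $\{t:(t,X_t)\in O\}$ is open, Fatou's lemma gives
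$$\mathbb E\int_0^1\mathbf 1_O(t,X_t)\,\mathrm d\mathcal L_t\le\liminf_{\varepsilon\to0}\frac C\varepsilon\int_\eta^1\mathbb P\big((t,X_t)\in O,\ 0\le Z_t<\varepsilon\big)\mathrm dt\le\frac{C\,\mathrm{Leb}(O)}\eta .$$
By (2.1), we can cover $U^c\cap(]\eta,1[\times\mathbb R)$ by an open set of arbitrarily small measure. As $\mathcal L$ is continuous, it follows that $\mathrm d\mathcal L$ is almost surely carried by $\{t:Z_t=0,\ (t,X_t)\in U\}$.

It remains to check that $\mathcal L_1>0$ when $Z$ has a zero. Since $\mathbb P(Z_1=0)=0$, the first zero then occurs before time $1$. Under an equivalent probability, $Z$ is a Brownian motion run with a strictly increasing clock. Brownian local time becomes positive immediately after the first zero, hence $\mathcal L_1>0$. □

### 5.2 Proof of Theorem 3.2

All our lower bounds rest on one lemma. It adapts the usual randomization argument (Devroye et al, 1996, Chapter 7) to mutually singular path laws.

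Let $(\phi_m)$ be a countable family of smooth maps from $E$ to the symmetric matrices, such that each compact set meets finitely many of their supports. For a path $x$, let
$$S(x)=\{m:\operatorname{supp}\phi_m\cap\Gamma(x)\ne\emptyset\}.$$
Let $(\theta^0_m,\theta^1_m)$ be i.i.d. pairs in $[-1,1]^2$. Assume that their marginal laws satisfy $\lambda_0\ge\gamma\lambda_1$ and $\lambda_1\ge\gamma\lambda_0$ for some $\gamma\in]0,1]$. Assume also that
$$\sigma_i=I_d+\sum_m\theta^i_m\phi_m$$
belongs to $\mathscr S$ for all values of the coefficients in $[-1,1]$. Write $\mathbf P$ for the probability under which we first draw the coefficients, and then draw the data with zero drifts and initial law $\nu$.

**Lemma 5.1.** *Let $A=\{S(X)\cap S(X^j)=\emptyset\text{ for all }j\le n\}$. Every empirical rule satisfies*
$$\mathbf P\big(g_n(X)\ne Y\big)\ge p\,\mathbf E\big[\gamma^{|S(X)|}\mathbf 1_A\big].$$

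**Proof.** Let $\mu_\vartheta$ be the law of the diffusion with volatility $I_d+\sum_m\vartheta_m\phi_m$, and let $S$ be a finite set of indices. If $\vartheta$ and $\vartheta'$ agree on $S$, the two volatilities agree outside the closed set $\bigcup_{m\notin S}\operatorname{supp}\phi_m$. By pathwise uniqueness, the two solutions coincide until they hit this set. Hence the restriction $\mu_{S,\vartheta}$ of $\mu_\vartheta$ to $\{x:S(x)=S\}$ depends only on $(\vartheta_m)_{m\in S}$. The measures
$$\bar\mu_{S,i}=\int\mu_{S,\vartheta}\,\lambda_i^{\otimes S}(\mathrm d\vartheta)$$
satisfy $\bar\mu_{S,i}\ge\gamma^{|S|}\bar\mu_{S,1-i}$.

Let $S'$ be a finite set disjoint from $S$, and let $A_{S,S'}=\{S(X)=S,\ \bigcup_jS(X^j)=S'\}$. For the same reason, the law of the sample restricted to $\{\bigcup_jS(X^j)=S'\}$ depends only on the pairs indexed by $S'$. Let $Q_{S'}$ be its average.

The pairs indexed by $S$ are independent of those indexed by $S'$. So, on $A_{S,S'}\cap\{Y=i\}$, the joint law of $X$ and the sample is
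$$\mathbb P(Y=i)\,\bar\mu_{S,i}\otimes Q_{S'}\ \ge\ p\gamma^{|S|}\big(p_0\bar\mu_{S,0}+(1-p_0)\bar\mu_{S,1}\big)\otimes Q_{S'}.$$
Integrating $\mathbf 1\{g_n\ne i\}$ and summing over $i$ gives
$$\mathbf P\big(g_n(X)\ne Y,\,A_{S,S'}\big)\ge p\gamma^{|S|}\,\mathbf P(A_{S,S'}).$$
The events $A_{S,S'}$ form a countable partition of $A$, hence the lemma. □

**Proof of Theorem 3.2.** Fix $r>0$. Let $(\chi_m)$ be lattice translates of a smooth nonnegative bump function, with supports of diameter at most $r$ and with $\sum_m\chi_m>0$ on $E$. Take $\phi_m=\varepsilon\chi_mI_d$, with $\varepsilon$ small enough for the volatilities to lie in $\mathscr S$. Let $\theta^0_m$ be uniform on $]0,1[$, and set
$$\theta^1_m=\theta^0_m+\varepsilon\theta^0_m(1-\theta^0_m).$$
Then $s_0<s_1$ everywhere. The density of $\theta^1_m$ on $]0,1[$ lies between $1/(1+\varepsilon)$ and $1/(1-\varepsilon)$, so we may take $\gamma=1-\varepsilon$.

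Let $W=X_0+B$, and define $W^j$ likewise. Doob's inequality gives $\mathbf E\sup_t|X_t-W_t|^2\le C_r\varepsilon^2$. Moreover $\gamma^{|S(X)|}\ge1-\varepsilon|S(X)|$, and $\mathbf E|S(X)|\le C_r$ by (2.3). The event $A$ occurs whenever every $\Gamma(X^j)$ is at distance more than $r$ from $\Gamma(X)$. Letting $\varepsilon\to0$ in Lemma 5.1, we get
$$\sup\mathbb EL(g_n)\ge p\,\mathbb P\big(\operatorname{dist}(\Gamma(W),\Gamma(W^j))>3r\text{ for all }j\big).$$
Tracks are compact, so the last probability tends to $\pi_n(\nu)$ as $r\to0$. □

### 5.3 Proof of Theorem 4.1

We write $B^*_t=\sup_{s\le t}|B_s|$, and $\bar\Phi$ for the standard normal tail function. Throughout, $n$ is large.

**Upper bound.** Condition on $Y=i$, and let $Z_t=\int_0^{X_t}\mathrm dy/\sigma_i(t,y)$. By Itô's formula, $Z_t-B_t$ starts in $[-\Lambda,\Lambda]$ and is absolutely continuous, with derivative bounded by $C(1+|Z_t|)$. Gronwall's lemma yields
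$$|Z_t-B_t|\le C_1(1+tB^*_t),\qquad t\in[0,1].\tag{5.1}$$
Let $(Z',B')$ be an independent copy of $(Z,B)$. For a continuous function $z$, set
$$\kappa(z)=\mathbb P(Z'_t=z_t\text{ for some }t).$$
Two paths of class $i$ meet if and only if their transforms do. With $\kappa_n=(\ln n)^2/(pn)$, we therefore have
$$\mathbb P(X\text{ meets no }X^j\mid Y=i)\le\mathbb E\big(1-p\kappa(Z)\big)^n\le e^{-(\ln n)^2}+\mathbb P\big(\kappa(Z)\le\kappa_n\big).\tag{5.2}$$

We first show that a path with small $\kappa$ must outrun a square-root curve. Define $\ell$ by $\bar\Phi(\ell)=8\kappa_n$, so that $\ell^2=2\ln n+O(\ln\ln n)$. Suppose that $\kappa(z)\le\kappa_n$ and $\mathbb P(Z'_0\le z_0)\ge1/2$. For each $t\in]0,1]$, the event
$$\{Z'_0\le z_0,\ B'_t\ge\ell\sqrt t,\ B'^*_t\le2\ell\sqrt t\}$$
has probability at least $\frac12\big(\bar\Phi(\ell)-4\bar\Phi(2\ell)\big)\ge2\kappa_n$. On this event, $Z'_t\ge\ell\sqrt t-C_1(1+2\ell t)$ by (5.1). If $z_t$ were below this level, $Z'$ would meet $z$ on the whole event, contradicting $\kappa(z)\le\kappa_n$. Hence
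$$z_t\ge\ell\sqrt t-C_1(1+2\ell t)\quad\text{for all }t\in]0,1].$$
If instead $\mathbb P(Z'_0\ge z_0)\ge1/2$, the same holds for $-z$. Using (5.1) again and the symmetry of $B$, we obtain $\mathbb P(\kappa(Z)\le\kappa_n)\le2\mathbb P(D)$, where
$$D=\big\{B_t\ge\ell\sqrt t-2C_1-C_1t(2\ell+B_1^*)\text{ for all }t\in]0,1]\big\}.$$

To bound $\mathbb P(D)$, consider the measure $\omega(\mathrm dt)=\frac12t^{-3/2}\mathbf 1_{[\ell^{-2},1]}(t)\mathrm dt+\delta_1(\mathrm dt)$. It has mass $\ell$, and
$$\int\sqrt t\,\omega(\mathrm dt)=1+\ln\ell,\qquad\int t\,\omega(\mathrm dt)\le2.$$
Put $\zeta=\int B_t\,\omega(\mathrm dt)$. Integrating the inequality that defines $D$, we see that on $D$,
$$\zeta+2C_1B^*_1\ge\ell\ln\ell-6C_1\ell .$$
Now $\zeta=\int_0^1\psi\,\mathrm dB$ with $\psi(s)=\min(\ell,s^{-1/2})$. We have $\int_0^1\psi^2=1+2\ln\ell$ and $\int_0^1\psi\le2$. The Cameron–Martin formula thus gives
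$$\mathbb E\,e^{\frac\ell2(\zeta+2C_1B_1^*)}\le e^{\frac{\ell^2}8(1+2\ln\ell)}\,\mathbb E\,e^{C_1\ell(B^*_1+\ell)}\le e^{\frac14\ell^2\ln\ell+C\ell^2}.$$
By Markov's inequality, $\mathbb P(D)\le\exp(-\frac14\ell^2\ln\ell+C\ell^2)$. Since $\ell^2\ln\ell=\ln n\ln\ln n+O(\ln n)$, the upper bound follows from (5.2) and Proposition 3.1 (ii).

**Lower bound.** We apply Theorem 3.2 with $\nu=(1-\frac1n)\delta_{-1}+\frac1n\delta_1$. With probability at least $1/(4n)$, the new path starts at $1$ and the $n$ others start at $-1$. We condition on this event.

Now let $\ell^2=2\ln n+2\ln\ln n$ and $\beta(t)=\sqrt{1+\ell^2t}$. Following Robbins (1970), average $e^{aB_t-a^2t/2}$ over $a\sim\mathcal N(0,\ell^2)$. This gives the positive martingale
$$\beta(t)^{-1}\exp\Big(\frac{\ell^2B_t^2}{2\beta(t)^2}\Big),$$
which starts at $1$. By the maximal inequality,
$$\mathbb P\big(|B_t|\ge\beta(t)\text{ for some }t\le1\big)\le\beta(1)e^{-\ell^2/2}\le1/n .$$
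So, with probability at least $1/4$, all $n$ sample paths stay below $\beta-1$.

The new path $1+B$ stays above $\beta-1$ whenever $\sup_t|B_t-(\beta(t)-1)|<1$. By the Cameron–Martin formula, symmetry and Jensen's inequality, this event has probability at least
$$\mathbb P(B^*_1<1)\exp\Big(-\frac12\int_0^1\beta'(t)^2\mathrm dt\Big)=c\exp\Big(-\frac{\ell^2}8\ln(1+\ell^2)\Big).$$
Multiplying the three probabilities gives $\pi_n(\nu)\ge n^{-\frac14\ln\ln n-C}$. □

### 5.4 Proof of Theorem 4.2

Let $G(\rho)=1$ if $d=1$, $G(\rho)=1+\ln_+(1/\rho)$ if $d=2$, and $G(\rho)=\rho^{2-d}$ if $d\ge3$. The energy of a probability $\mu$ on $\mathbb R^d$ is
$$\mathcal E(\mu)=\iint G(|x-y|)\,\mu(\mathrm dx)\mu(\mathrm dy).$$
Let $K$ be the closed ball of radius $3$ centred at the origin, and let $u_\eta$ be the uniform density on the centred ball of radius $\eta\le1$. Treating separately the cases $|z|\ge4\eta$ and $|z|<4\eta$, we find
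$$\iint G(|z+x-y|)u_\eta(x)u_\eta(y)\,\mathrm dx\,\mathrm dy\le C\,G(|z|\vee\eta).\tag{5.3}$$
We need two lemmas. The first holds in every dimension and does not use (2.1).

**Lemma 5.2.** *Let $X'$ be a homogeneous diffusion of either class. If a $\sigma$-compact set $F\subset K$ carries a probability $\mu$, then*
$$\mathbb P(\Gamma(X')\cap F\ne\emptyset)\ge c/\mathcal E(\mu).$$

**Proof.** Restricting $\mu$ to a compact subset of mass at least $1/2$, we may assume that $F$ is compact. Let $J_\eta=\int_{1/2}^1(\mu*u_\eta)(X'_t)\,\mathrm dt$. By (2.2), for $t\in[1/2,1]$ the density of $X'_t$ lies between $c$ and $C$ on the ball of radius $4$. Also, $\int_0^1q(0,x;u,y)\mathrm du\le CG(|x-y|)$. With the Markov property and (5.3), this gives
$$\mathbb EJ_\eta\ge c,\qquad\mathbb EJ_\eta^2\le C\mathcal E(\mu*u_\eta)\le C\mathcal E(\mu).$$
By the Cauchy–Schwarz inequality, $\mathbb P(J_\eta>0)\ge c/\mathcal E(\mu)$. On this event, $\Gamma(X')$ is within distance $\eta$ of $F$. Let $\eta\to0$. □

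For a finite stopping time $T$ and $\rho\le1/2$, let
$$T'=(T+\rho^2)\wedge\inf\{t\ge T:|X_t-X_T|\ge\rho\}.$$
The *block of size $\rho$ at $T$* is the normalized occupation measure of $X$ on $[T,T']$. By (2.1), it is almost surely carried by $U$. We call it *good* if its energy is at most $C_0G(\rho)$. This event belongs to $\mathscr F_{T'}$.

**Lemma 5.3.** *Let $d\in\{2,3\}$. If $C_0$ is large enough, every block is good with conditional probability at least $1/2$ given $\mathscr F_T$.*

**Proof.** By (2.3), for $c$ small enough, $T'-T\ge c\rho^2$ with conditional probability at least $3/4$. By (2.2),
$$\mathbb E\Big[\int_0^{\rho^2}\!\!\int_0^{\rho^2}G(|X_{T+s}-X_{T+t}|)\,\mathrm ds\,\mathrm dt\,\Big|\,\mathscr F_T\Big]\le C\int_0^{\rho^2}\!\!\int_0^{\rho^2}G(|t-s|^{1/2})\,\mathrm ds\,\mathrm dt\le C\rho^4G(\rho).$$
Markov's inequality completes the proof. □

**Upper bound.** We claim that, with probability at least $1-Ce^{-cv_n}$, the set $\Gamma(X)\cap U\cap K$ carries a probability of energy at most $Cn/v_n$.

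Assume this, and condition on such an $(X,Y)$. By Lemma 5.2, each sample path independently has the other label and hits this set with probability at least $cv_n/n$. Proposition 3.1 (i) then gives $\mathbb EL(\hat g)\le Ce^{-cv_n}$. We now prove the claim.

*Case $d=1$.* The set is almost surely nonempty, and a Dirac mass has energy $1$.

*Case $d=2$.* Take the blocks of size $1/n$ at the times $l/n^2$, $0\le l<n$. Except with probability $2^{-n}$, one of them is good, and so has energy at most $C\ln n$. By (2.3), $X$ stays in $K$ up to time $1/n$, except with probability $Ce^{-cn}$.

*Case $d=3$.* Let $\tau$ be the hitting time of the sphere of radius $2$, which is almost surely finite by (2.2). We use one family of blocks for $\{\tau>1/2\}$ and another for $\{\tau\le1/2\}$.

The first family consists of the blocks of size $\rho=n^{-1/3}$ at the times $l\rho^2$, $0\le l<\lfloor n^{2/3}/2\rfloor$. Except with probability $Ce^{-cn^{2/3}}$, one of them is good, with energy at most $C_0n^{1/3}$. On $\{\tau>1/2\}$, it is carried by $\Gamma(X)\cap U\cap K$.

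The second family consists of the blocks of size $1/(4n)$ at the hitting times of the spheres of radii $1+l/n$, $1\le l\le n$. Each block ends before the next begins. By Lemma 5.3 and the Azuma–Hoeffding inequality, at least $n/4$ of them are good, except with probability $e^{-n/8}$. The supports of blocks $l\neq l'$ are at distance at least $|l-l'|/(2n)$. The average of the good blocks therefore has energy at most
$$\frac{16}{n^2}\Big(4C_0n^2+\sum_{l\ne l'}\frac{2n}{|l-l'|}\Big)\le C\ln n\le Cn^{1/3}.$$
On $\{\tau\le1/2\}$, all these blocks end before time $1$ and lie in $K$. This proves the claim.

**Lower bound.** Let $e$ be a unit vector, $\nu=(1-\frac1n)\delta_{-e}+\frac1n\delta_e$, and $\rho=n^{-1/3}$. Let $F$ be the closed ball of centre $e$ and radius $\rho$. A Brownian motion started at $e$ stays in $F$ up to time $1$ with probability at least $ce^{-C/\rho^2}$.

A Brownian motion started at $-e$ spends an expected time at most $C\rho^d$ in $F$ during $[0,2]$. Started in $F$, it spends there during $[0,1]$ an expected time at least
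$$c\rho^d\int_{\rho^2}^1u^{-d/2}\mathrm du\ge c\rho^dG(\rho).$$
By the strong Markov property, it hits $F$ from $-e$ before time $1$ with probability at most $C/G(\rho)$. It also avoids $F$ with probability at least $c$, by staying within distance $1$ of $-e$. Together, these bounds show that it avoids $F$ with probability at least $e^{-C/G(\rho)}$. Therefore
$$\pi_n(\nu)\ge\frac cn\exp\Big(-Cn^{2/3}-\frac{Cn}{G(n^{-1/3})}\Big)\ge e^{-Cv_n},$$
and Theorem 3.2 applies. □

### 5.5 Proof of Theorem 4.3

**Lemma 5.4.** *Let $r=c\delta^{1/k}$, with $c$ small enough. Almost surely, if $X$ and $X'$ have different labels and their tracks are within distance $r$, then they are incompatible.*

**Proof.** Fix a rational $t<1$ and an open ball $D\subset\mathbb R^d$ with rational centre and radius. By (2.2), for all large $m$,
$$\mathbb P\big(\sqrt m(X_{t+1/m}-X_t)\in D\mid\mathscr F_t\big)\ge c_D>0 .$$
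By Fatou's lemma and Blumenthal's zero-one law, this event almost surely occurs for infinitely many $m$. Thus, almost surely, for each rational $t<1$ every vector is a limit point of $\sqrt m(X_{t+1/m}-X_t)$. It follows that if a $\mathscr C^1$ function vanishes on $\Gamma(X)$, its gradient vanishes at these points $X_t$, hence on $\Gamma(X)$.

Suppose that $X$ and $X'$ are compatible. The Arzelà–Ascoli theorem provides a map $\sigma$ of class $\mathscr C^{k-1}$, with $C$-Lipschitz derivatives of order $k-1$, that equals $\sigma_Y$ on $\Gamma(X)$ and $\sigma_{1-Y}$ on $\Gamma(X')$. By induction, all derivatives of $\sigma-\sigma_Y$ up to order $k-1$ vanish on $\Gamma(X)$. For every $y\in\Gamma(X')$, Taylor's formula then gives
$$\delta\le\|\sigma(y)-\sigma_Y(y)\|\le C\operatorname{dist}(y,\Gamma(X))^k .$$
So the tracks are at distance more than $r$ if $c$ is small enough. □

**Upper bound.** Paths with the same label are compatible. Hence $\tilde g$ is correct as soon as a sample path with the other label comes within distance $r$ of $\Gamma(X)$, with $r\le 1/2$ as in Lemma 5.4.

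Let $\tau=1\wedge\inf\{t:|X_t|\ge2\}$. Let $\mu$ be the normalized occupation measure of $X$ on $[0,\tau]$, convolved with $u_r$. It is carried by the points of $K$ within distance $r$ of $\Gamma(X)$. By (5.3), $\mathcal E(\mu)\le CJ/\tau^2$, where
$$J=\int_0^1\!\!\int_0^1\big(|X_t-X_s|\vee r\big)^{2-d}\mathrm ds\,\mathrm dt .$$
By (2.2) and (2.3),
$$\mathbb EJ\le C\int_0^1(\sqrt u\vee r)^{2-d}\mathrm du\le CN(\delta),\qquad\mathbb E\tau^{-2}\le C.$$
Lemma 5.2, the bound $e^{-x}\le x^{-1/2}$ and the Cauchy–Schwarz inequality now give
$$\mathbb EL(\tilde g)\le\mathbb E\,e^{-cn\tau^2/J}\le\frac C{\sqrt n}\,\mathbb E\frac{\sqrt J}\tau\le C\sqrt{\frac{N(\delta)}n}.$$

**Lower bound.** We construct two volatilities that are separated everywhere, but whose roles can be exchanged locally. Let $\chi$ be a smooth function that is positive on $]0,1[^d$ and zero elsewhere. Let $H_0,\dots,H_d$ be linearly independent symmetric matrices. For $m\in\mathbb Z^d$ and $0\le l\le d$, set
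$$\phi_{m,l}(x)=\varepsilon\,\chi\Big(\frac xh-m-\frac l{d+1}(1,\dots,1)\Big)H_l .$$
In Lemma 5.1, let the $\theta^0_{m,l}$ be uniform signs and $\theta^1_{m,l}=-\theta^0_{m,l}$, so that $\gamma=1$. Let $\nu$ be uniform on the unit ball.

Each coordinate of $x/h$ is at distance less than $1/(2d+2)$ from $\mathbb Z+l/(d+1)$ for at most one $l$. There are $d$ coordinates and $d+1$ values of $l$, so for some $l$ this happens for no coordinate. For that $l$, the coefficient of $H_l$ in $\sigma_0(x)-\sigma_1(x)$ has absolute value at least $c\varepsilon$. By linear independence, $\|\sigma_0-\sigma_1\|\ge c\varepsilon$ everywhere.

Choose $\varepsilon=C_2\delta$ so that the gap is at least $\delta$. Then choose $h=C_3\delta^{1/k}$ so that the derivative bounds of $\mathscr S$ hold. For small $\delta$ we have $h\le1$, and the eigenvalue bounds hold as well.

The supports have diameter $r=h\sqrt d$. By Lemma 5.1 and the union bound, it suffices to prove that two independent diffusions $X,X'$ of this family satisfy
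$$\mathbb P\big(\operatorname{dist}(\Gamma(X),\Gamma(X'))\le r\big)\le C/N(\delta).\tag{5.4}$$

*Case $d\ge5$.* Divide $[0,1]$ into $\lceil r^{-2}\rceil$ equal intervals $[t_a,t_{a+1}]$. Let $o_a=\sup_{t\in[t_a,t_{a+1}]}|X_t-X_{t_a}|$, and define $o'_a$ likewise. The event in (5.4) implies that
$$|X_{t_a}-X'_{t_b}|\le r+o_a+o'_b\quad\text{for some }a,b.$$
Given $X_{t_a}-X'_{t_b}=z$, this inequality has probability at most $Ce^{-c|z|^2/r^2}$ by (2.3). Since $\nu$ has a bounded density, (2.2) shows that the density of $X_{t_a}-X'_{t_b}$ is at most $C$. Each pair $(a,b)$ thus contributes at most $Cr^d$, and the total is at most $Cr^{d-4}$.

*Case $d=4$.* Let $W=X_0+B$, and define $W'$ likewise. Since $\varepsilon\le Cr$, Doob's inequality gives $\mathbb P(\sup_t|X_t-W_t|>\sqrt r)\le Cr$. Up to an error $Cr$, it is therefore enough to bound the probability that $W'$ hits the closed neighbourhood $F$ of $\Gamma(W)$ of radius $3\sqrt r$.

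The probability of hitting $F$ from a point is the Newtonian potential of the equilibrium measure of $F$, whose mass is the capacity $\operatorname{Cap}(F)$ (Mörters and Peres, 2010, Chapter 8). Integrating against $\nu$, we see that $W'$ hits $F$ with probability at most $C\,\mathbb E\operatorname{Cap}(F)$.

By Theorem 1.1 of Asselah et al (2019), the Wiener sausage of radius $1$ and duration $t$ in $\mathbb R^4$ has expected capacity $O(t/\ln t)$. By scaling, $\mathbb E\operatorname{Cap}(F)\le C/\ln(1/r)$, which proves (5.4). □

### 5.6 Proof of Theorem 4.5

**Negative part.** Let $\nu$ be uniform on $M$ distinct points of the unit ball, and let $z_1,\dots,z_M\in E$ be the corresponding values of $\xi_0$. Let $\chi$ be smooth and supported in the unit ball, with $\chi(0)=1$. Apply Lemma 5.1 with
$$\phi_m(z)=\varepsilon\chi\big((z-z_m)/r\big)I_d,$$
uniform signs $\theta^0_m$, and $\theta^1_m=-\theta_m^0$. For small $r$ the supports are disjoint, so $\sigma_0(z_m)\ne\sigma_1(z_m)$. Then $(X_0,V_0(X))$ determines $Y$, and $L(g^\star)=0$.

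Except in the homogeneous setting with $d=1$, the track of a Brownian motion started at $z_m$ almost surely contains no other $z_{m'}$. Let $\varepsilon\to0$ and then $r\to0$, as in Section 5.2. The lower limit of $\mathbf P(A)$ is at least the probability that no sample path starts at $X_0$. Thus $R'_n\ge p(1-1/M)^n$, and we let $M\to\infty$. A constant rule gives $R'_n\le p$.

**Positive part.** We are now in the homogeneous setting with $d=1$. Let $D=\{x:\Gamma(x)\cap U=\emptyset\}$. Consider the auxiliary model with drifts $b_0,b_1$ and common volatility $\sigma_0$, with risk $L^\circ$ and Bayes rule $g^\circ$. By pathwise uniqueness up to the entrance time in $U$, the laws of $(X,Y)$ in the two models agree on $D\times\{0,1\}$. Since $g^\circ$ minimizes the conditional error pointwise in the auxiliary model, every rule $g$ satisfies
$$\mathbb P\big(g(X)\ne Y,\,X\in D\big)-L(g^\star)\le L^\circ(g)-L^\circ(g^\circ).$$
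Let $\hat g[g]$ be the rule that performs step 1 of $\hat g$ with the first $n'=\lfloor n/2\rfloor$ paths, and applies $g$ if there is no disagreement. Then
$$\mathbb EL(\hat g[g])-L(g^\star)\le L^\circ(g)-L^\circ(g^\circ)+\mathbb P(X\notin D,\text{ no disagreement}).\tag{5.5}$$

We first bound the last term. By Lemma 5.2, the event that $\Gamma(X)$ meets $U\cap[-3,3]$ contributes at most $Ce^{-cn}$. Suppose instead that $\Gamma(X)$ meets $U$ only outside $[-3,3]$, say on the right; the left side is symmetric. Then $a=\inf(U\cap[1,\infty[)$ is at least $3$, and $X$ exceeds $a$. Any two paths that exceed $a$ meet in $U$.

Let $q_i$ be the probability of exceeding $a$ in class $i$. Since $\sigma_0=\sigma_1$ on $[1,a]$, the number $w=\int_1^a\mathrm dy/\sigma_i(y)$ does not depend on $i$. For homogeneous coefficients, the transform $Z$ of Section 5.3 satisfies $|Z-B|\le C$. Hence
$$2\bar\Phi(w+C)\le q_i\le2\bar\Phi(w-C),\qquad i=0,1,$$
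which implies $q_i\le C\sqrt{q_{1-i}}$. This event therefore contributes at most
$$\max_i\,C\sqrt{q_{1-i}}\,(1-pq_{1-i})^{n'}\le C/\sqrt n .$$

For the first term in (5.5), we follow Cadre (2013). For $h=(r_1,r_2)$, let
$$F(h,X)=\int_0^1r_1(X_t)\mathrm dX_t-\int_0^1r_2(X_t)\mathrm dt,\qquad g_h=\mathbf 1\Big\{F(h,\cdot)>\ln\frac{p_0}{1-p_0}\Big\}.$$
When $r_1$ is $\mathscr C^1$, Itô's formula expresses $F(h,X)$ through $X$ and $V(X)$, without reference to the model. By Cadre's formula (2.3), the regression function of the auxiliary model is the logistic function of $F(h_0,X)-\ln\frac{p_0}{1-p_0}$, where
$$h_0=\Big(\frac{b_1-b_0}{\sigma_0^2},\frac{b_1^2-b_0^2}{2\sigma_0^2}\Big)$$
lies in a fixed $\mathscr C^k$ ball.

On a unit interval, this ball has uniform entropy at most $C\eta^{-1/k}$ at precision $\eta$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Use the precision $c\varepsilon(1+|j|)^{2k}$ on $[j,j+1]$. This gives an $\varepsilon$-net for the norm $\sup_x|h(x)|/(1+|x|)^{2k}$, which may be chosen inside the ball and has log-cardinality at most $C\varepsilon^{-1/k}$.

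For the net point $h$ closest to $h_0$, the Itô isometry and (2.3) give $\mathbb E^\circ|F(h,X)-F(h_0,X)|\le C\varepsilon$. The logistic function is Lipschitz, and the excess risk of a plug-in rule is at most twice the $\mathbb L^1$ error of its regression function (Devroye et al, 1996, Theorem 2.2). So $L^\circ(g_h)-L^\circ(g^\circ)\le C\varepsilon$.

Finally, among the rules $\hat g[g_h]$ with $h$ in the net, select the one with the smallest empirical error on the second half of the sample. By Hoeffding's inequality and (5.5), its excess risk is at most
$$C\big(\varepsilon+n^{-1/2}+\sqrt{\varepsilon^{-1/k}/n}\big).$$
Take $\varepsilon=n^{-k/(2k+1)}$. □

## 6 Appendix: proof of Remark 4.4

For $s\in\{0,1/m,\dots,1-1/m\}$, let $\hat Q_s(X)$ be $m$ times the sum of $\Delta X\Delta X^\top$ over the $m$ observed increments in the window $[s,s+1/m]$. By Itô's formula and the Burkholder–Davis–Gundy inequality, both
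$$\|\hat Q_s(X)-\sigma_Y^2(X_s)\|\quad\text{and}\quad\sup_{t\in[s,s+1/m]}|X_t-X_s|$$
have $\mathbb L^{2a}$ norm at most $C_am^{-1/2}$. Let $r=c\delta$. Except with probability $C_a\,nm(m\delta^2)^{-a}$, these quantities are at most $r$ for all windows of all $n+1$ paths. We work on this event.

Let $u$ be a unit eigenvector of $\sigma_0(x)-\sigma_1(x)$ whose eigenvalue $\lambda$ satisfies $|\lambda|\ge\delta$. At the point $x$, we have $u^\top(\sigma_0^2-\sigma_1^2)u=\lambda\,u^\top(\sigma_0+\sigma_1)u$. Hence $\|\sigma_0^2-\sigma_1^2\|\ge2\delta/\Lambda$ everywhere.

The rule returns $1-Y_j$ for the first $j$ such that, for some windows $s,t$,
$$|X_s-X^j_t|\le3r\quad\text{and}\quad\|\hat Q_s(X)-\hat Q_t(X^j)\|\ge\delta/\Lambda,$$
and returns $0$ if there is no such $j$. The maps $\sigma_i^2$ are $C$-Lipschitz. So, for $c$ small enough, this test never succeeds when $Y_j=Y$. It always succeeds when $Y_j\ne Y$ and the two tracks are within distance $r$.

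The rule can thus err only if no sample path with the other label comes within distance $r$ of $\Gamma(X)$. Sections 5.4 and 5.5 bound the probability of this event. □
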